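# The Price of Overlap in Batched Active Learning for Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

How well can we plan tests for a decision when the tests must be run in a few batches? In Decision Region Determination, we test until all remaining hypotheses lie in one of several overlapping regions. The guarantee of the Hyperedge Cutting algorithm for this problem grows with a measure $k$ of the overlap.

We determine what overlap costs with $n$ hypotheses and any fixed number $b$ of batches. Against the optimal $b$-batch policy, the best polynomial-time approximation ratio is $\min\{k,n^{1/(b+1)}\}$, up to polylogarithmic factors. Our algorithm is deterministic and works with fractional hyperedges. The lower bound assumes that, for some $\varepsilon>0$, 3SAT with $N$ clauses has no randomized algorithm with running time $2^{O(N^{1/2+\varepsilon})}$. For constant $k\ge3$, the best ratio is $\Theta(k\log n)$, assuming only $\mathrm P\ne\mathrm{NP}$.

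## 1 Introduction

Tests are often run in order to choose an action, and several actions may suit the same hypothesis. Javdani et al. (2014) modeled this as *Decision Region Determination* (DRD). Their *Hyperedge Cutting* (HEC) algorithm joins groups of $k$ hypotheses that share no decision, and selects tests that cut these hyperedges. Its approximation bound is linear in $k$, and its running time is exponential in $k$.

HEC sees each outcome before choosing the next test. In many applications this is too slow. A physician orders a panel of tests and perhaps one follow-up panel, and a search engine shows a page of comparisons at once. We ask how well the best policy with $b$ such batches can be approximated. In particular, is the factor $k$ unavoidable, and does it keep growing with the overlap? We show that it is unavoidable up to $k\approx n^{1/(b+1)}$, and that further overlap costs nothing more.

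Most earlier work concerns sequential policies. Chen et al. (2015) gave a surrogate objective that is cheaper to evaluate, and Navidi et al. (2020) gave bounds independent of the prior. The covering theorem behind the HEC bound had a gap in its proof (Nan and Saligrama, 2017), and Al-Thani et al. (2022) recover it up to a constant factor.

Limited adaptivity has been studied for submodular cover (Agarwal et al., 2019; Ghuge et al., 2021). With $n$ scenarios and goal value $Q$, Ghuge et al. achieve $O(n^{1/b}(\log n+b\log Q))$ times the *sequential* optimum. Their rounds may be interrupted, or else their policies may fail with small probability. The exponent $1/b$ cannot be improved against that benchmark, so we need lower bounds that use the limit on batches.

We contribute the following, for every fixed $b$:

1. A polynomial-time $O(n^{1/(b+1)}\log^2 n)$-approximation for arbitrary regions and priors. The same method gives $O(k\log n)$ with no exponential dependence on $k$.
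2. A lower bound that matches both guarantees up to polylogarithmic factors.
3. NP-hardness of improving on $O(k\log n)$ by more than a constant factor, even with only $k$ regions.

## 2 Problem Statement

We are given a set $H$ of $n$ hypotheses with a positive rational prior $P$, a set $T$ of unit-cost tests, and a family $\mathcal R$ of regions covering $H$. All are listed explicitly. Hypotheses are distinct functions from tests to outcomes.

A set $V\subseteq H$ is *decided* if it lies in a region. We assume that $H$ is undecided. A set $S$ of tests partitions $V$ into *cells* of hypotheses that agree on $S$. We write $V/S$ for this partition.

A *subregion* is a class of hypotheses that belong to the same regions. Following Javdani et al., let

$$k=1+\min\Big\{\max_h|\{r:h\in r\}|,\ \max_r|\{\text{subregions in }r\}|\Big\}.$$

**Learning in batches.** A *$b$-batch policy* runs at most $b$ sets of tests, each chosen from the outcomes of the earlier sets. It pays for every test in each batch. Its *version space* is the set of hypotheses consistent with the outcomes so far. It is *feasible* if its final version space is always decided.

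For $W\subseteq H$, let $\mathrm{OPT}_0(W)$ be $0$ if $W$ is decided and $\infty$ otherwise. For $j\ge1$, let

$$\mathrm{OPT}_j(W)=\min_{S\subseteq T}\Big\{P(W)|S|+\sum_{C\in W/S}\mathrm{OPT}_{j-1}(C)\Big\}.\tag{1}$$

Then $\mathrm{OPT}_b=\mathrm{OPT}_b(H)$ is the least expected cost of a feasible $b$-batch policy. An $\alpha$-approximation returns such a policy with cost at most $\alpha\,\mathrm{OPT}_b$. Throughout, $b$ is fixed, and hidden constants may depend on it.

We use two simple facts. First, restricting a policy to disjoint subsets $W_i\subseteq W$ gives

$$\sum_i\mathrm{OPT}_j(W_i)\le \mathrm{OPT}_j(W).\tag{2}$$

Second, $n-1$ tests separate all hypotheses. So for undecided $W$ and $j\ge1$,

$$P(W)\le\mathrm{OPT}_j(W)\le nP(W).\tag{3}$$

The case $b=1$ has been studied as the minimum test problem for tables with many-valued decisions (Moshkov and Zielosko, 2011). Greedily cutting all minimal undecided sets gives ratio $k\ln n+1$, after enumerating up to $n^k$ sets. We know of no earlier sublinear ratio for unbounded overlap, even in this case.

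## 3 The FHC Algorithm

### 3.1 Overview

Our algorithm, *Fractional Hyperedge Cutting* (FHC), has three parts. The first removes all fractional hyperedges of size $f$, for a parameter $f$ that may be much smaller than $k$. The second runs alongside it and makes the version space small. The third adds tests to the last batch to reach a decision. All proofs are in the Appendix.

### 3.2 Fractional hyperedges

A *fractional hyperedge of size $f$* in $V$ is a function $\lambda:V\to\mathbb R_{\ge0}$ with

$$\lambda(V)\le f\qquad\text{and}\qquad\lambda(V\setminus r)\ge1\ \text{ for all }r\in\mathcal R.$$

Here $\lambda(A)=\sum_{h\in A}\lambda(h)$. The indicator of an undecided set of at most $f$ hypotheses is an example.

We call $V$ *$f$-settled* if it has no fractional hyperedge of size $f$. Linear programming tests this condition. Decided sets are settled, and so are subsets of settled sets. We take $f$ to be an integer with $2\le f\le n+1$.

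### 3.3 Relating settled and decided sets

Part (a) below restates Theorem 1 of Javdani et al. Part (b) bounds the work that remains when the hyperedges are smaller than that theorem requires.

**Proposition 1.** *(a) Every $k$-settled set is decided.*

*(b) For an $f$-settled set $C$, we can find in polynomial time a set $S$ of at most $|C|\log_2|C|/(f-1)$ tests such that all cells of $C/S$ are decided.*

### 3.4 The Fractional Hyperedge Cutting (FHC) Algorithm

Let $\rho=\lceil n^{1/(b+1)}\rceil$. We combine two policies.

**Proposition 2 (cutting).** *In polynomial time we can find a $b$-batch policy whose final version spaces are all $f$-settled, and whose cost is at most $20b(f+b)\ln n\cdot\mathrm{OPT}_b$.*

**Proposition 3 (shrinking).** *In polynomial time we can find a $(b-1)$-batch policy of cost $O(\rho\log^2n)\,\mathrm{OPT}_b$ whose undecided final version spaces $V$ satisfy*

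$$\sum_V P(V)|V|\le4\rho^2\,\mathrm{OPT}_b.$$

FHC returns the cheaper of two candidates:

- **Small overlap.** Run the cutting policy with $f=k$.
- **Large overlap.** Run the cutting policy with $f=\rho+1$ and the shrinking policy side by side. Let $V$ be the version space after $b-1$ batches, and let $S$ be the last batch of the cutting policy. If $V$ is undecided, add to that batch the tests of Proposition 1(b) for every cell of $V/S$.

### 3.5 Theoretical Analysis

**Theorem 1.** *For every fixed $b\ge1$, FHC runs in deterministic polynomial time and returns a feasible $b$-batch policy of cost*

$$O\big(\min\{k\log n,\ n^{1/(b+1)}\log^2n\}\big)\cdot\mathrm{OPT}_b .$$

*For $b=1$, the ratio is $O(\min\{k,\sqrt n\}\log n)$.*

## 4 Efficient Implementation

We now construct the cutting policy without listing hyperedges. The difficulty is that the optimal first batch may form different cells from ours. A lower bound for one of our cells is therefore useful only if it survives the removal of some hypotheses. We express this by putting prices on hypotheses.

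A *$j$-bound of value $Z$* on $V$ is a function $\lambda:V\to\mathbb R_{\ge0}$ with

$$\lambda(V)\le(f+j)Z\qquad\text{and}\qquad \mathrm{OPT}_j(W)+\lambda(V\setminus W)\ge Z\ \text{ for all }W\subseteq V.\tag{4}$$

Taking $W=V$ shows that $Z\le\mathrm{OPT}_j(V)$. Scaling $\lambda$ and $Z$ by a common factor in $[0,1]$ preserves (4).

Algorithm 1 uses multiplicative weights on tests (see Arora et al., 2012). For each target value it finds either a cheap policy or a bound of that value. Let $F=f+b$.

**Algorithm 1.** $\mathrm{Cut}(V,j)$ returns a $j$-batch policy and a $j$-bound on $V$.

1. If $V$ is $f$-settled, return the empty policy and the zero bound. Otherwise find a fractional hyperedge $\lambda_0$ in $V$.
2. If $j=0$, report the value $\infty$. This means that $Z\lambda_0$ is available as a bound of any value $Z$.
3. Store the bound $P(V)\lambda_0+P$, with value $P(V)$.
4. For $K=(1+1/b),(1+1/b)^2,\dots$:
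   - Set $Z=KP(V)$, $\eta=1/(3FK)$ and $I=\lceil\ln(2|T|)/\eta\rceil$. Give every test weight $1$.
   - For $i=1,\dots,I$:
     - **(a)** Call two hypotheses *far* if the tests that separate them carry at least an $\eta$ fraction of the weight. Greedily choose a batch $S$ that separates all far pairs in $V$.
     - **(b)** Call $\mathrm{Cut}(C,j-1)$ for every $C\in V/S$. If the values sum to at most $Z$, return the stored bound and the policy that runs $S$ and then the policy of the observed cell.
     - **(c)** Otherwise scale the cells' bounds down so that their values sum to $Z$. Together they define prices $\lambda_i$ on $V$. Pick any $h_C$ in each cell, and multiply the weight of each test $t$ by $1+\ell_i(t)$, where
     $$\ell_i(t)=\frac1{FZ}\sum_{C\in V/S}\lambda_i(\{h\in C:h(t)\ne h_C(t)\}).$$
   - Store the bound $\frac1I\sum_{i=1}^I\lambda_i+KP$, with value $Z$.

The cutting policy is the one returned by $\mathrm{Cut}(H,b)$.

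## 5 Lower Bounds

Our main lower bound uses the following assumption.

**Assumption A.** *For some $\varepsilon\in(0,1/2)$, no bounded-error randomized algorithm decides 3SAT with $N$ clauses in time $2^{O(N^{1/2+\varepsilon})}$.*

This follows from the randomized form of the Almost-Exponential Time Hypothesis (Manurangsi, 2026). It is unaffected by the $2^{N^{1-o(1)}}$-time algorithm reported there, which refutes the Exponential Time Hypothesis.

**Theorem 2.** *Under Assumption A, there is a constant $C$ with the following property. Fix $b\ge1$ and a polynomial-time computable function $\kappa$ with $\log^Cn\le\kappa(n)\le n^{1/(b+1)}$ for large $n$. Then no polynomial-time algorithm has ratio $\kappa(n)/\log^Cn$ on instances with $k\le\kappa(n)$. This holds even for binary tests and a uniform prior.*

Thus both terms in Theorem 1 are tight up to polylogarithmic factors. For constant overlap, the logarithm is needed as well.

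**Theorem 3.** *Fix $k\ge3$, $b\ge1$ and $\varepsilon>0$. It is NP-hard to approximate $\mathrm{OPT}_b$ within $\frac{k-1-\varepsilon}{b}\ln n$ on instances with overlap $k$. This holds even for $k$ regions, binary tests and a uniform prior.*

We prove both theorems for one batch and then hide the instance behind a chain of pointers, a standard device for round lower bounds.

**Proposition 4.** *Let $J$ have $n_1$ hypotheses and one-batch optimum $\tau\ge1$, and let $D$ be a power of two. In time polynomial in $D$ and the size of $J$, we can build an instance with $D^{b-1}n_1$ hypotheses and a uniform prior such that*

$$\frac{\tau D}{\tau+D}\le\mathrm{OPT}_b\le\tau+(b-1)\log_2D.$$

*The construction preserves $k$, the number of regions, and binary outcomes.*

This also shows why the sequential optimum is too weak a benchmark for Theorem 1. Let $J$ consist of $D$ undecided pairs, with $\log_2D$ tests that name the pair and one private test that splits each pair. Then $n=2D^b$ and $\mathrm{OPT}_b\ge D/2$, while $b\log_2D+1$ sequential tests suffice.

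## 6 Conclusions

With $b$ batches, overlap raises the best approximation ratio linearly until it reaches $n^{1/(b+1)}$, up to polylogarithmic factors.

This price comes from requiring a decision that is certain to succeed. By the minimax theorem, an $f$-settled set admits a random decision that fails with probability below $1/f$ on each of its hypotheses. Proposition 2 therefore achieves error below $1/f$ at cost $O(f\log n)\,\mathrm{OPT}_b$, whatever the overlap.

Our results have limitations. The exponent of the running time grows with $b$, and our analysis uses unit costs. The instances in Theorem 2 have $2^{\mathrm{polylog}\,n}$ regions, so a smaller ratio may be possible when $|\mathcal R|$ is polynomial in $n$.

## 7 Appendix

Sections 7.1 and 7.3 use the classical idea of certifying the vector of most common outcomes (Moshkov, 1983; Hegedűs, 1995).

### 7.1 Proposition 1: Settled and decided sets

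(a) Let $e$ be a minimal undecided set. For each $g\in e$, some region $r_g$ contains $e\setminus\{g\}$ and misses $g$. These regions are distinct, and the members of $e$ lie in distinct subregions. So each member lies in at least $|e|-1$ regions, and each $r_g$ contains at least $|e|-1$ subregions. Hence $|e|\le k$. Every undecided set contains such an $e$, and is therefore not $k$-settled.

(b) We use induction on $|C|$. A decided set, and in particular a singleton, needs no tests. Otherwise let $\delta(t)$ be a most common outcome of test $t$ in $C$.

Give each hypothesis of $C$ price $(f-1)/|C|$. If some hypothesis of $C$ equals $\delta$, add $1$ to its price. The total is at most $f$ and $C$ is settled, so for some region $r$ the set $C\setminus r$ has price below $1$. Thus $|C\setminus r|<|C|/(f-1)$, and no member of $C\setminus r$ equals $\delta$.

For each $h\in C\setminus r$, take a test with $h(t)\ne\delta(t)$. The cell that agrees with $\delta$ on these tests lies in $r$. Every other cell is settled and has size at most $|C|/2$. Recursing on those cells gives at most

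$$\frac{|C|}{f-1}+\frac{|C|\log_2(|C|/2)}{f-1}=\frac{|C|\log_2|C|}{f-1}$$

tests in total. ∎

### 7.2 Proposition 2: The cutting policy

**Lemma 1.** *Every bound produced by Algorithm 1 satisfies (4).*

*Proof.* We use induction on $j$. If $W\subseteq V$ is decided, then $\lambda_0(V\setminus W)\ge1$. This justifies step 2. It also justifies step 3 for decided $W$. For undecided $W$, (3) gives $\mathrm{OPT}_j(W)+P(V\setminus W)\ge P(V)$. The total price in step 3 is at most $(f+1)P(V)$.

Now suppose that all $I$ iterations finish for some $K$. By induction, $\lambda_i(V)\le(f+j-1)Z\le FZ$. So $\ell_i(t)\in[0,1]$, and the new bound has total price at most $(f+j)Z$.

No hypothesis in a cell $C$ is far from $h_C$. The weighted average of $\ell_i$ over tests is therefore at most $\eta$, and the final total weight is at most $|T|e^{\eta I}$. Since $1+x\ge2^x$ on $[0,1]$, every test $t$ satisfies

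$$\frac1I\sum_i\ell_i(t)\le\frac{\eta+(\ln|T|)/I}{\ln2}\le3\eta=\frac{P(V)}{FZ}.\tag{5}$$

Fix $W\subseteq V$, and let $S^*$ attain the minimum in (1). If $|S^*|>K$, then

$$\mathrm{OPT}_j(W)\ge KP(W)=Z-KP(V\setminus W),$$

which suffices. So assume $|S^*|\le K$.

For each cell $C$ of iteration $i$, let $W_C$ be the set of hypotheses in $W\cap C$ that agree with $h_C$ on $S^*$. These sets are disjoint, and each lies in one cell of $W/S^*$. By (1), (2) and the cells' bounds,

$$\begin{aligned}\mathrm{OPT}_j(W)&\ge P(W)|S^*|+\sum_C\mathrm{OPT}_{j-1}(W_C)\\&\ge P(W)|S^*|+Z-\lambda_i(V\setminus W)-FZ\sum_{t\in S^*}\ell_i(t).\end{aligned}$$

Averaging over $i$ and applying (5) gives

$$\mathrm{OPT}_j(W)\ge Z-\frac1I\sum_i\lambda_i(V\setminus W)-|S^*|\,P(V\setminus W).$$

Since $|S^*|\le K$, this proves (4). ∎

*Final version spaces.* Step (b) returns only when all reported values are finite. By induction, every final version space is settled.

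*Cost.* In step (a), averaging shows that some test separates an $\eta$ fraction of the remaining far pairs. Hence $|S|\le\lceil2\ln n/\eta\rceil\le7FK\ln n$.

Suppose the policies at level $j-1$ cost at most $\alpha_{j-1}$ times their values, with $\alpha_0=0$. As in (1), costs are weighted by $P$ without normalizing. The policy returned in step (b) then costs at most $(7F\ln n+\alpha_{j-1})Z$. The stored bound has value $Z/(1+1/b)$, so we may take

$$\alpha_j=(1+1/b)(7F\ln n+\alpha_{j-1}).$$

This gives $\alpha_b\le7ebF\ln n\le20bF\ln n$. By Lemma 1, the value returned for $H$ is at most $\mathrm{OPT}_b$.

*Running time.* By Lemma 1 and (3), the inner loop cannot finish when $K>n$. So $K\le2n$ throughout, and each call makes polynomially many recursive calls. Prices are scaled averages of prices one level down, plus a multiple of $P$, and weights are products of at most $I$ factors. Bit lengths thus grow polynomially per level. There are $b$ levels. ∎

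### 7.3 Proposition 3: The shrinking policy

Run an optimal policy one test at a time, skipping tests whose outcome is already determined. Let $c(h)$ be the number of tests it runs on $h$, so $1\le c(h)\le n$. Put $\mu(h)=P(h)+n^{-2}$. Then

$$L:=\sum_h\mu(h)c(h)\le\mathrm{OPT}_b+1\le2\,\mathrm{OPT}_b.$$

**Lemma 2.** *Given $V\subseteq H$ and $M\ge1$, we can find in polynomial time a set $S$ of $O(|V|\log^2n/M)$ tests such that every undecided $C\in V/S$ satisfies*

$$\mu(C)|C|\le2M\sum_{h\in C}\mu(h)c(h).\tag{6}$$

*Proof.* Start with $S=\emptyset$. For an undecided cell $C$, put $\beta=|C|/M$, and let $\delta(t)$ be an outcome of $t$ with the largest $\mu$-mass in $C$. Apply the following rules to undecided cells with $\beta\ge1$ for as long as possible.

1. Suppose that for some region $r$, greedy set cover finds at most $(1+\ln n)\beta$ tests such that each $h\in C\setminus r$ differs from $\delta$ on one of them. Add these tests to $S$.
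2. Suppose that the hypotheses in $C$ that differ from $\delta$ on some single test $t$ have mass at least $\mu(C)/(2\beta)$. Add $t$ to $S$.

Consider the potential

$$\Psi=\sum_{C\in V/S\text{ undecided}}|C|\ln(2n^2\mu(C)).$$

Each hypothesis in an undecided cell contributes between $\ln2$ and $\ln(4n^2)$. Adding tests never raises a contribution.

Under rule 1, each hypothesis of $C$ lands in a decided cell or in a cell of at most half the mass. So $\Psi$ drops by at least $|C|\ln2$. Under rule 2, every new cell inside $C$ has mass at most $(1-\frac1{2\beta})\mu(C)$. So $\Psi$ drops by at least $|C|/(2\beta)=M/2$. In both cases the drop is at least $M/(2+2\ln n)$ per test. This bounds $|S|$ and the running time.

Now let $C$ be an undecided cell at the end. If $\beta<1$, then (6) follows from $c\ge1$.

If $\beta\ge1$, follow the sequential policy along the answers $\delta$, for $\lfloor\beta\rfloor$ tests or until it stops. Rule 2 does not apply, so more than half of the mass of $C$ follows this path. If the policy stopped, its tests would eliminate $C\setminus r$ for some region $r$. The guarantee of greedy set cover would then make rule 1 applicable. So the policy continues, and more than half of the mass has $c(h)>\beta$. This gives (6). ∎

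Put $M_i=\rho^{b+1-i}$. In batch $i=1,\dots,b-1$, apply Lemma 2 with $M=M_i$ to the current version space, unless it is decided.

Let $N_i$ be the sum of $\mu(V)|V|$ over the undecided version spaces after batch $i$. We have $N_0=\mu(H)n\le M_0L$, and (6) gives $N_i\le2M_iL$ for $i\ge1$. Since $P\le\mu$, batch $i$ has expected size

$$O(N_{i-1}\log^2n/M_i)=O(\rho\log^2n)\,L.$$

Finally, $N_{b-1}\le2\rho^2L\le4\rho^2\,\mathrm{OPT}_b$. ∎

### 7.4 Theorem 1: Performance bound

The first candidate is feasible by Proposition 1(a). Its ratio is $O(k\log n)$ by Proposition 2.

In the second candidate, each cell of $V/S$ lies in a final version space of the cutting policy. It is therefore $(\rho+1)$-settled, and the added tests make the policy feasible. There are at most $|V|\log_2n/\rho$ added tests.

An undecided $V$ lies in an undecided final version space of the shrinking policy. By Proposition 3, the expected number of added tests is at most $4\rho\log_2n\cdot\mathrm{OPT}_b$. Cutting costs $O(\rho\log n)\,\mathrm{OPT}_b$. Shrinking costs $O(\rho\log^2n)\,\mathrm{OPT}_b$, and is absent when $b=1$. ∎

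### 7.5 Proposition 4: From one batch to $b$ batches

The hypotheses are pairs $(a,h)$, where $a\in[D]^{b-1}$ and $h$ is a hypothesis of $J$. Each region $r$ becomes $[D]^{b-1}\times r$. Tests are located at strings $u$ over $[D]$:

- If $|u|<b-1$, there are $\log_2D$ tests at $u$. They return the bits of $a_{|u|+1}$ if $a$ begins with $u$, and $0$ otherwise.
- If $|u|=b-1$, there is a copy at $u$ of each test $t$ of $J$. It returns $h(t)$ if $a=u$, and $0$ otherwise.

Reading one symbol of $a$ per batch and then solving $J$ gives the upper bound.

For the lower bound, take a feasible policy of cost $\mathcal C$. Call batch $i\le b-1$ *lucky* if it contains a test at a string that begins with $a_1\cdots a_i$. By induction, if batches $1,\dots,i-1$ are not lucky, then this fact and their outcomes depend only on $a_1,\dots,a_{i-1}$.

Given such a prefix, batch $i$ is fixed and $a_i$ is uniform. Each test makes the batch lucky for at most one value of $a_i$. Summing over $i$, the probability of a lucky batch is at most $\mathcal C/D$.

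If no batch is lucky, the last batch is the same for all hypotheses $(a,h)$ with this $a$. Only its tests at $a$ can separate them, so those tests solve $J$ and number at least $\tau$. Hence $\mathcal C\ge\tau(1-\mathcal C/D)$, which is the claimed bound. ∎

### 7.6 Theorem 2: Hardness for large overlap

We use the following form of the PCP theorem (Dinur, 2007; see Manurangsi, 2026, Theorem 6). There are constants $d$ and $\gamma_0>0$ and a polynomial-time map from 3SAT formulas with $N$ clauses to 3SAT formulas with $v\le N\,\mathrm{polylog}\,N$ clauses, such that:

- each variable occurs in at most $d$ clauses;
- satisfiable formulas stay satisfiable;
- for unsatisfiable formulas, every assignment violates at least $\gamma_0v$ clauses.

Taking disjoint copies, we may assume $v\ge N$. With $\varepsilon$ from Assumption A, put $n=2^{\lceil v^{\varepsilon/3}\rceil}$.

**Blocks and views.** This step and Lemma 3 adapt the birthday repetition and subsampling arguments of Aaronson et al. (2014).

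Let $B=\lfloor\sqrt v/\log_2v\rfloor$. Split the at most $3v$ variables into blocks $Y_1,\dots,Y_B$ of size at most $4v/B$. Place each clause independently in a uniformly random block among $X_1,\dots,X_B$. By Chernoff bounds, with probability $1-o(1)$:

- every $X_i$ has at most $2v/B$ clauses;
- for all $i,j$, at most $8dv/B^2$ clauses of $X_i$ contain a variable of $Y_j$.

We assume both properties, and abort the reduction otherwise.

A *label* of $Y_j$ is an assignment to $Y_j$. A *label* of $X_i$ is an assignment to the variables of $X_i$ that satisfies all its clauses. The total number of labels is $A=2^{O(v/B)}$.

A *sample* consists of $q$ clause blocks and $q$ variable blocks, drawn independently and uniformly. A *view* of a sample picks a label for each draw, so that every chosen clause label agrees with every chosen variable label.

**Lemma 3.** *For a suitable $q=O(\log^2n)$, the following holds. If the formula is unsatisfiable and $\mathcal L$ is a fixed set of at most $n$ labels, then a sample has a view inside $\mathcal L$ with probability at most $1/4$.*

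*Proof.* For a full assignment $\sigma$, let $\phi_\sigma(i)$ be the least fraction of variable blocks on which a label of $X_i$ disagrees with $\sigma$. Set $\phi_\sigma(i)=1$ if $X_i$ has no label.

A label of $X_i$ disagrees with $\sigma$ inside each clause of $X_i$ that $\sigma$ violates. If there are $v_i$ such clauses, the block properties give $\phi_\sigma(i)\ge v_iB/(8dv)$. So the average of $\phi_\sigma$ is at least $\gamma=\gamma_0/(8d)$.

Put $s=\lceil(4/\gamma)\ln n\rceil+1$ and $q=\lceil8\gamma^{-2}(s+4)\ln n\rceil$. Each $s$-tuple of clause labels from $\mathcal L$ defines an assignment $\sigma$. On each $Y_j$, use the first label in $\mathcal L$ that agrees with the whole tuple, or all zeros if there is none. This gives at most $n^s$ assignments, which do not depend on the sample.

Call the sample *typical* if each of these assignments $\sigma$ satisfies two conditions:

1. The average of $\phi_\sigma$ over the sampled clause blocks is at least $3\gamma/4$.
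2. Every label in $\mathcal L$ of a block $X_i$ disagrees with $\sigma$ on at least a $\phi_\sigma(i)-\gamma/4$ fraction of the sampled variable blocks.

By Hoeffding's inequality, the sample is atypical with probability at most $n^s(n+1)e^{-q\gamma^2/8}\le1/4$.

Suppose that a typical sample has a view inside $\mathcal L$, with clause labels $a_1,\dots,a_q$. Call a variable label in $\mathcal L$ *bad* if it disagrees with more than a $\gamma/4$ fraction of the $a_i$. Draw $s$ of the $a_i$ independently. A given bad label agrees with all of them with probability at most $e^{-s\gamma/4}<1/n$. So some such tuple excludes every bad label. Let $\sigma$ be its assignment.

On each sampled variable block, the view's own label agrees with the tuple. Hence $\sigma$ uses a label from $\mathcal L$ there, and that label is not bad. So among the pairs of an $a_i$ and a sampled variable block, at most a $\gamma/4$ fraction disagree under $\sigma$. Conditions 1 and 2 make this fraction at least $\gamma/2$, a contradiction. ∎

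**The one-batch instance.** Let $D$ be the power of two with $\kappa(n)/2<D\le\kappa(n)$. Put $m=n/D^b$, so that $m\ge D$. Let $U=\{1,\dots,D-1\}$.

Give each label $a$ a codeword $E_a\subseteq U$, formed by $z=\lceil\log_2A\rceil+2$ independent uniform draws. This is a random list-disjunct code, as used in group testing (see Indyk et al., 2010). For a view $\omega$, let $E(\omega)$ be the union of its labels' codewords. Independently of the code, draw one sample for each $g\in[m]$. The instance $J$ is as follows.

- The hypotheses are the pairs $(g,u)$ with $g\in[m]$ and $u\in\{0\}\cup U$.
- There are $\log_2m$ *index tests* that return the bits of $g$. For each $u\in U$ there is a *probe* that reports whether the second coordinate is $u$.
- For each $g$, the regions are $\{g\}\times U$, the singleton $\{(g,0)\}$, and the set $\{g\}\times(\{0\}\cup(U\setminus E(\omega)))$ for each view $\omega$ of sample $g$.

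Every region has at most $D-1$ hypotheses, so $k\le D$. Let $\tau$ be the one-batch optimum.

**Satisfiable formulas.** A satisfying assignment gives one label per block, and these labels contain a view of every sample. Run the index tests and the probes in the codewords of these $2B$ labels. The cell of each $(g,0)$ lies in the region of such a view, and all other cells are singletons. So $\tau\le2Bz+\log_2m=O(v)$.

**Unsatisfiable formulas.** Fix a set $S\subseteq U$ of fewer than $D/2$ probes, and let $\mathcal L(S)=\{a:E_a\subseteq S\}$. Labels belong to $\mathcal L(S)$ independently, each with probability at most $2^{-z}$. Hence

$$\Pr[|\mathcal L(S)|\ge D]\le A^D2^{-zD}\le4^{-D}.$$

If $|\mathcal L(S)|<D$, then by Lemma 3 all $m$ samples have a view inside $\mathcal L(S)$ with probability at most $4^{-m}\le4^{-D}$.

There are at most $2^{D-1}$ sets $S$. So with probability at least $1-2^{-D}$, every such $S$ has a sample $g$ with no view inside $\mathcal L(S)$. Even with all index tests, the cell of $(g,0)$ then contains $\{g\}\times(\{0\}\cup(U\setminus S))$. This set lies in no region. Hence $\tau\ge D/2$.

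**Conclusion.** Proposition 4 turns $J$ into an instance with $D^{b-1}\cdot mD=n$ hypotheses and $k\le\kappa(n)$. With probability $1-o(1)$:

- a satisfiable formula gives $\mathrm{OPT}_b=O(v)=O(\log^{3/\varepsilon}n)$;
- an unsatisfiable formula gives $\mathrm{OPT}_b\ge D/4>\kappa(n)/8$.

An algorithm with ratio $\kappa(n)/\log^Cn$, where $C=3/\varepsilon+1$, distinguishes these cases for large $N$.

The size and construction time of the instance are $n^{O(1)}2^{O(qv/B)}$, and

$$qv/B=O(v^{1/2+2\varepsilon/3}\log v)=o(N^{1/2+\varepsilon}).$$

A polynomial-time algorithm with this ratio would therefore contradict Assumption A. ∎

### 7.7 Theorem 3: Hardness for constant overlap

Fix a small $\theta>0$. We apply two known polynomial-time gap reductions to the same formula of size $N$.

- Dinur et al. (2005) give a $k$-uniform hypergraph with edge set $E$, and a number $A$. Its vertex cover number $\mathrm{vc}$ is at most $A$ if the formula is satisfiable, and at least $(k-1-\theta)A$ otherwise.
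- Dinur and Steurer (2014) give a set system on a universe $U$, and a number $A'$. Its cover number $\mathrm{sc}$ is at most $A'$ if the formula is satisfiable, and at least $(1-\theta)A'\ln|U|$ otherwise.

Disjoint copies of the hypergraph ensure $A\ge N$. Padding the formula before the second reduction ensures $|U|\ge(k|E|)^{1/\theta}$.

Order the vertices of each edge as $e_1,\dots,e_k$. The hypotheses are the triples $(e,i,u)\in E\times[k]\times U$. Region $r_j$ contains those with $i\ne j$, so the overlap is exactly $k$.

There are $\lceil\log_2|E|\rceil$ index tests that name $e$. For each vertex $x$ and each set $G$ of the system, test $(x,G)$ returns $1$ exactly when $e_i=x$ and $u\in G$. Identical hypotheses lie in the same regions, and we merge them.

Given a batch, call $x$ *complete* if the sets $G$ with $(x,G)$ in the batch cover $U$. Suppose an edge $e$ has no complete vertex. For each $i$, choose an element $u_i$ that is not covered at $e_i$. The hypotheses $(e,i,u_i)$ share a cell and lie in no common region. So the complete vertices of a feasible batch form a vertex cover.

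Conversely, suppose the batch contains the index tests and $e_j$ is complete. Then a cell belonging to $e$ has either only hypotheses with $i=j$ or none, so it is decided. Therefore

$$\mathrm{vc}\cdot\mathrm{sc}\le\tau\le\mathrm{vc}\cdot\mathrm{sc}+\lceil\log_2|E|\rceil.$$

Apply Proposition 4 with the least power of two $D\ge|U|^{1+\theta}/\theta$. Then $\tau\le n_1\le\theta D$ and $\ln n\le(1+\theta)b\ln|U|+O(1)$.

A satisfiable formula gives $\mathrm{OPT}_b\le AA'+O(\log N)=(1+o(1))AA'$. An unsatisfiable formula gives

$$\mathrm{OPT}_b\ge\frac{(k-1-\theta)(1-\theta)}{1+\theta}\,AA'\ln|U|.$$

For small $\theta$ and large $N$, the ratio of these bounds exceeds $\frac{k-1-\varepsilon}{b}\ln n$. ∎
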